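# OPTIMAL RATES OF STRONG CONSISTENCY IN WICKSELL'S PROBLEM FOR OCCLUDED SPHERES, WITH AND WITHOUT JUMPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary Poisson system of spheres in $\mathbb R^{d+1}$, $d\ge1$, is cut by a hyperplane, and the union of the overlapping profiles is observed exactly in $[0,n]^d$. The diameter distribution function $F$ is assumed to have a finite moment of order $d+1$. We construct a bandwidth-free estimator of $F$ which is strongly uniformly consistent for every continuous $F$. If $F$ is Hölder continuous of order $\alpha$, its uniform error is almost surely $O((n^{-d}\log\log n)^{\alpha/(1+\alpha)})$ for $0<\alpha<1$ and $O(n^{-d/2}(\log n)^{3/2})$ for $\alpha=1$. Without any smoothness, a jump which is the largest one in a given interval is located with error $O((n^{-d}\log\log n)^2)$. We also estimate its height, under local Hölder conditions of known order. None of these almost sure rates can be improved over the respective class by any estimator, even if the hidden profiles are disclosed.

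*2020 Mathematics Subject Classification:* 60D05, 60G55, 62G05, 62G20.

*Keywords:* Poisson-grain model, exposed tangent points, isotonic estimator, uniform strong consistency, jump estimation, individual lower bounds.

## 1. Introduction and Notation

In Wicksell's problem [19] the size distribution of spheres hidden in an opaque medium is to be recovered from their profiles in a section. Let $F$ be the right-continuous distribution function (DF) of the sphere diameter, with $F(0)=0$ and mean $\Delta$. The DF $G$ of the profile diameter is given by

$$1-G(t)=\frac1\Delta\int\sqrt{(r^2-t^2)_+}\,dF(r),\qquad t\ge0, \tag{1.1}$$

and Abel inversion yields

$$V(r):=\int_{(r,\infty)}\frac{dG(t)}{\sqrt{t^2-r^2}}=\frac{\pi}{2\Delta}\,(1-F(r)),\qquad r\ge0. \tag{1.2}$$

We work throughout under

**Condition (Poi).** The sphere centres form a stationary Poisson process in $\mathbb R^{d+1}$ with unknown intensity $\mu\in(0,\infty)$. The diameters are independent marks with DF $F$, and $\int r^{d+1}dF(r)<\infty$.

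The profiles in $\mathbb R^d\times\{0\}$ then form a Poisson process of $d$-dimensional balls with intensity $\lambda=\mu\Delta$ and diameter DF $G$. Their union $\Xi$ is a Poisson-grain model, and the data are $\Xi\cap W_n$, where $W_n=[0,n]^d$. The moment condition cannot be relaxed, because without it $\Xi=\mathbb R^d$ almost surely; see [8].

Most of the literature assumes that every profile diameter can be measured. For a sample of size $m$, Groeneboom and Jongbloed [7] introduced an isotonic estimator with the optimal pointwise rate $(\log m/m)^{1/2}$. Pointwise efficiency is studied in [5, 6], the effect of isotonization in [18], and non-Poisson centres in [10]. For overlapping balls, estimators of $G$ are discussed in [12, 16] when $d\ge2$, and in [2, 9] when $d=1$. In particular, Hug, Last, Pawlas and Weil [12] obtain strongly consistent and asymptotically normal estimators of the $G$-probability of a fixed set.

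The closest earlier work is that of Heinrich and Werner [11], who estimate $F$ itself from $\Xi\cap W_n$. Their main theorem gives an almost sure uniform rate for bounded diameters and for $F$ Hölder continuous of some order $\alpha>1/2$. (We quote the exponents as they are used in their proofs.) For every admissible bandwidth this rate is slower than $n^{-d/(3d+6)}$. They ask whether boundedness can be replaced by a moment condition, and how the positions and heights of jumps of $F$ can be estimated. We know of no later improvement of their theorem.

Using the same data and a different estimator, we remove boundedness, cover all $\alpha\in(0,1]$, and determine the best possible almost sure rate, including its logarithmic factors. For planar sections and Lipschitz continuous $F$, for example, a rate slower than $n^{-1/6}$ is replaced by $n^{-1}(\log n)^{3/2}$. Uniform consistency holds for all continuous $F$. We also obtain optimal almost sure rates for the position of a jump and, under local Hölder conditions, for its height.

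Several ingredients are borrowed. The isotonization is that of [7], and the use of grains at exposed tangent points goes back to [16]. For $d=1$ we invert the busy period relation, following the idea of [2]. Evaluating a monotone estimator slightly away from the boundary is a device of [14], and lower bounds for individual distributions are built from perturbations on many scales in [1].

Section 2 defines the estimators and states the results. Section 3 reduces the occluded observation to one independent sequence, and Section 4 derives almost sure bounds for that sequence. The upper and lower bounds are proved in Sections 5 and 6, and Section 7 contains some remarks. The letters $c,c_0,c_1,\dots$ denote positive non-random constants, and $c$ may change from line to line. "Eventually" means almost surely for all sufficiently large values of the index, uniformly in the remaining variables. We put

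$$\psi_n=\frac{\log\log n}{n^d},\qquad \varepsilon_m=\frac{\log\log m}{m},\qquad \sigma_m=\Big(\frac{\log m}{m}\Big)^{1/2}.$$

## 2. Preliminaries and Main Results

We first extract a sequence $Z_1,Z_2,\dots$ from $\Xi$, of which the first $M_n$ terms are visible in $W_n$. We write $H_m$ for the empirical DF of $Z_1,\dots,Z_m$.

*The case $d\ge2$.* Let $\tau(x)=\max_jx_j$, and consider the cones
$$C_i=\{x\in(0,\infty)^d:x_i>x_j\text{ for all }j\ne i\},\qquad i=1,\dots,d.$$
A profile with centre $y$ and diameter $t$ has the *contact point* $x=y-\frac t2\mathbf e_i$ if this point lies in $C_i$, where $\mathbf e_i$ is the $i$th unit vector. This can happen for at most one $i$. The contact point is *exposed* if it belongs to no other profile.

Order the exposed contact points by increasing $\tau$, and let $Z_1,Z_2,\dots$ be the diameters of their profiles. Let $M_n$ be the number of these points in $W_n$. Almost surely, the exposed contact points in $C_i$ are exactly those points of $C_i$ near which $\Xi$ coincides with a ball having outer normal $-\mathbf e_i$ there. Hence they can be recognized from the data, and $Z_j$ is twice the radius of curvature of $\partial\Xi$ at the $j$th point. We set $H=G$, $p\equiv1$ and $G_m=H_m$.

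*The case $d=1$.* Here no individual profile can be recognized. Let $Z_1,Z_2,\dots$ be the lengths of the successive components (clumps) of $\Xi$ contained in $(0,\infty)$, and let $M_n$ be the number of them contained in $(0,n)$. Let $Y_j$ be the length of the gap in $(0,\infty)$ preceding the $j$th clump. These variables are independent, the $Y_j$ are exponential with rate $\lambda$, and the $Z_j$ have a common DF $H$ with finite mean [8].

Let $p(t)$ and $q(t)$ be the probabilities that $t$ is uncovered when a gap, respectively a clump, starts at $0$. The Poisson property gives
$$p(t)=\exp\Big\{-\lambda\int_0^t(1-G(s))\,ds\Big\},\qquad q=Gp.$$
The renewal property gives, with $K=\lambda(1-H)$ and $*$ denoting convolution on $[0,\infty)$,

$$p+p*K=1,\qquad q=p*dH,\qquad p'=-\lambda(p-q). \tag{2.1}$$

Define $K_m,p_m,q_m$ by the same relations, with $H_m$ and $\lambda_m=m/(Y_1+\dots+Y_m)$ in place of $H$ and $\lambda$, and put $G_m=q_m/p_m$. The functions $p_m,q_m$ are the corresponding probabilities for an alternating renewal process, so they take values in $[0,1]$. Moreover, $p_m$ is continuous and positive, with a positive limit at infinity. Thus $G_m$ is bounded and locally of bounded variation.

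*The estimator.* For $I=[a,b]$, $0\le a<b$, put $\|I\|=b^2-a^2$ and
$$k_I(t)=\frac{2}{\|I\|}\Big(\sqrt{(t^2-a^2)_+}-\sqrt{(t^2-b^2)_+}\Big).$$
This function is continuous and unimodal, and

$$0\le k_I(t)\le2\bar k_I(t),\qquad \bar k_I(t):=\frac{\mathbf 1(t>a)}{\sqrt{\|I\|\vee(t^2-a^2)}}. \tag{2.2}$$

By (1.2) and Fubini's theorem,

$$\int k_I\,dG=\frac1{\|I\|}\int_a^bV(r)\,2r\,dr\in[V(b),V(a)]. \tag{2.3}$$

The isotonic estimator of $V$ is the non-negative, non-increasing function

$$V_m(r)=\inf_{0\le a\le r}\ \sup_{b>r}\int k_{[a,b]}\,dG_m,\qquad r>0. \tag{2.4}$$

For $d=1$ the integral is improper and equals $-\int G_mk_{[a,b]}'\,dt$. Let $r_m$ be the $\lceil\log\log m\rceil$-th smallest of $Z_1,\dots,Z_m$, and put

$$F_m(r)=1-\frac{V_m(r\vee r_m)}{V_m(r_m)},\qquad \hat F_n=F_{M_n}. \tag{2.5}$$

If this is undefined, let $\hat F_n=0$. No knowledge of $\mu$, or of the support or smoothness of $F$, enters (2.5).

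*Jumps.* Let $S\subset(0,\infty)$ be a given compact interval. Among the intervals $[i/n,(i+2)/n]\subset S$, $i\in\mathbb N$, let $[s_n,t_n]$ be the leftmost one over which $\hat F_n$ increases the most. Put
$$\hat\xi_n=\inf\Big\{r\ge0:\hat F_n(r)\ge\tfrac12\big(\hat F_n(s_n)+\hat F_n(t_n)\big)\Big\}.$$

For $0<\alpha\le1$ write
$$R_n(\alpha)=\begin{cases}\psi_n^{\alpha/(1+\alpha)},&\alpha<1,\\ n^{-d/2}(\log n)^{3/2},&\alpha=1,\end{cases}\qquad \kappa(\alpha)=\min\Big\{\frac{\alpha}{1+\alpha},\frac{2\alpha}{1+4\alpha}\Big\}.$$

**Theorem 2.1.** *Let $d\ge1$ and let Condition (Poi) hold.*

(i) *Almost surely, $\hat F_n(r)\to F(r)$ at all continuity points of $F$. If $F$ is continuous, the convergence is uniform on $[0,\infty)$.*

(ii) *If, for some $\alpha\in(0,1]$ and $L\ge1$,*
$$F(t)-F(s)\le L(t-s)^\alpha\quad\text{for }0\le s<t, \tag{2.6}$$
*then*
$$\sup_{r\ge0}|\hat F_n(r)-F(r)|=O(R_n(\alpha))\quad\text{a.s. as }n\to\infty.$$

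**Theorem 2.2.** *Let $d\ge1$ and let Condition (Poi) hold. Suppose that $F$ has a jump of height $J>0$ at an interior point $\xi$ of $S$, and that all its other jumps in $S$ are smaller.*

(i) *Almost surely, $\hat\xi_n-\xi=O(\psi_n^2)$.*

(ii) *Suppose in addition that, for some $\alpha\in(0,1]$ and $L\ge1$,*
$$F(x)\le Lx^\alpha\quad\text{and}\quad F(\xi+x)-F(\xi-x)\le J+Lx^\alpha\quad\text{for }x>0. \tag{2.7}$$
*With $b_n=\psi_n^{2/(1+4\alpha)}$ and $\hat J_n=\hat F_n(\hat\xi_n+b_n)-\hat F_n(\hat\xi_n-b_n)$, we have $\hat J_n-J=O(\psi_n^{\kappa(\alpha)})$ almost surely.*

**Theorem 2.3.** *Fix $d\ge1$ and $\alpha\in(0,1]$. There is $c=c(d,\alpha)>0$ with the following property. Let $\tilde F_n,\tilde\xi_n,\tilde J_n$ be arbitrary estimators based on $\Xi\cap W_n$, or even on the list of all profiles hitting $W_n$. Then each of the following statements holds for some $\mu\in[1,2]$ and some $F$ with $F(1)=1$, which may depend on the estimators.*

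(i) *$F$ satisfies (2.6) with $L=2$, and $\limsup_n R_n(\alpha)^{-1}\sup_r|\tilde F_n(r)-F(r)|\ge c$ a.s.*

(ii) *$F$ is concentrated at a point $\xi\in(\frac14,\frac34)$, and $\limsup_n\psi_n^{-2}|\tilde\xi_n-\xi|\ge c$ a.s.*

(iii) *$F$ has a single jump, of height $J$ at $\xi=\frac12$, satisfies (2.7) with $L=2$, and $\limsup_n\psi_n^{-\kappa(\alpha)}|\tilde J_n-J|\ge c$ a.s.*

## 3. Reduction to an Independent Sample

Contact points are defined by sweeping out the windows $W_n$ themselves. As a result, a single independent sequence serves all $n$ at once.

**Lemma 3.1.** *For every $d\ge1$, the variables $Z_1,Z_2,\dots$ are independent with DF $H$, and $M_n/n^d$ converges a.s. to a positive finite constant.*

**Proof of Lemma 3.1.** For $d=1$ only the last assertion remains to be shown, and it is the strong law for renewal processes.

Let $d\ge2$. The exposed tangent points with normal $-\mathbf e_i$ form a stationary ergodic point process of intensity $\lambda_0=\lambda P(o\notin\Xi)>0$. Apply the ergodic theorem [3, Section 12.2] to the increasing convex sets $C_i\cap W_n$, whose inradii tend to infinity. Summing over $i$ gives $M_n/n^d\to\lambda_0$.

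Let $\Pi$ be the process of all profiles. Those having a contact point, parametrized by that point $x$ and the diameter $t$, form a Poisson process on $(\bigcup_iC_i)\times(0,\infty)$ with intensity measure $\lambda\,dx\,dG(t)$. The values $\tau(x)$ are a.s. distinct. A profile with contact point $x\in C_i$ lies in $\{y:y_i\ge x_i\}\subset\{y:\tau(y)\ge\tau(x)\}$. Removing it therefore does not affect the exposed contact points with a smaller value of $\tau$.

Take bounded measurable $f_1,\dots,f_k\ge0$. Put $\Phi(x,\Pi)=\prod_{j<k}f_j(Z_j)$ if $x$ is not covered by $\Pi$ and exactly $k-1$ exposed contact points $y$ satisfy $\tau(y)<\tau(x)$. Otherwise put $\Phi(x,\Pi)=0$. Then
$$\prod_{j\le k}f_j(Z_j)=\sum_{(x,t)}f_k(t)\,\Phi\big(x,\Pi\setminus\{(x,t)\}\big),$$
the sum running over the profiles with a contact point. Mecke's formula [15, Theorem 4.1] gives
$$E\prod_{j\le k}f_j(Z_j)=\int f_k\,dG\cdot\lambda\int_{(0,\infty)^d}E\,\Phi(x,\Pi)\,dx.$$
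The choice $f_k=1$ identifies the second factor as $E\prod_{j<k}f_j(Z_j)$. Induction on $k$ completes the proof. ∎

We shall use the maximal form of Bernstein's inequality [4]. If $X_1,\dots,X_M$ are independent and centred, with $|X_j|\le B$ and $EX_j^2\le v$, then for $x>0$

$$P\Big(\max_{m\le M}\Big|\sum_{j\le m}X_j\Big|>\sqrt{2Mvx}+2Bx\Big)\le2e^{-x}. \tag{3.1}$$

Some facts for $d=1$ are also needed. The function $p$ decreases from $1$ to $p(\infty)>0$, and $p'=-\lambda(1-G)p$ increases from $-\lambda$ to $0$. A clump is at least as long as its first profile, and it equals that profile if no other one starts inside it. Together with (1.1) this gives

$$e^{-\lambda t}G(t)\le H(t)\le G(t)\le t/\Delta. \tag{3.2}$$

Differentiating $Gp=q=p*dH$, we obtain

$$dG=\frac{dH}p+\rho\,dt,\qquad\rho=\frac{p'*dH}{p}-\frac{qp'}{p^2}, \tag{3.3}$$

and also

$$dH\le dG+f\,dt,\qquad f:=|p'|*dH\le c\min(t,1),\qquad\int f\,dt\le1. \tag{3.4}$$

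In particular $H$ is continuous. For all $d\ge1$ define
$$E_m(I)=\int k_I\,d(G_m-G),\qquad T_m(I)=\int\frac{k_I}{p}\,d(H_m-H).$$

**Lemma 3.2.** *Eventually, $|E_m(I)|\le c\,(|T_m(I)|+\sigma_m)$ for all $I$ with $\|I\|\ge m^{-3}$.*

**Proof of Lemma 3.2.** For $d\ge2$ we have $E_m=T_m$. Let $d=1$, and write $\sigma=\sigma_m$, $D=H_m-H$ and $w(t)=\sigma\sqrt t+\sigma^2$. All bounds below hold eventually.

Apply (3.1) with $x=4\log m$ at the quantiles $H^{-1}(i/m)$. By the Borel–Cantelli lemma, monotonicity and (3.2),
$$|D|\le c\big(\sigma\sqrt{H(1-H)}+\sigma^2\big)\le cw.$$
Further, $|\lambda_m-\lambda|\le c\sigma$ by the law of the iterated logarithm. The strong law and Scheffé's lemma give $\int|K_m-K|\,dt\to0$.

Let $dp$ and $dp'$ include the jumps of $p$ and $p'$ at zero. Their total variations are then at most $2$ and $2\lambda$. By (2.1), $dp$ is the convolution inverse of $\delta_0+K\,dt$. Subtracting the equations for $p_m$ and $p$, we find $p_m-p=-dp*p_m*(K_m-K)$. Hence
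$$|p_m-p|(t)\le2\int_0^t|K_m-K|\,ds,$$
and in particular $p_m\ge p(\infty)/2$. Since $H$ has finite mean, $\int_0^t\sqrt{1-H}\,ds\le c\sqrt t$. The last display is therefore at most $c(\sigma\sqrt t+\sigma^2t)$. As $|p_m-p|\le1$, we conclude that $|p_m-p|\le c\sigma\sqrt t$.

From
$$q_m-q=(p_m-p)*dH_m+D*dp$$
we get $|q_m-q|\le cw$, and then $|p_m'-p'|\le c(\sigma+w)$ by (2.1). Next,
$$|p_m'*dH_m-p'*dH|=|(p_m'-p')*dH_m+D*dp'|\le c(\sigma+w)H_m+cw\le cw,$$
because $H_m\le c\sqrt t+cw$. Also $|q(p_m'-p')|\le cw$, because $q\le H\le c\min(1,\sqrt t)$. Formula (3.3) holds for the empirical quantities too, and these estimates show that $|\rho_m-\rho|\le cw$ almost everywhere.

Now put $R(t)=G_m(t)-G(t)-\int_{[0,t]}p^{-1}dD$, so that $E_m(I)-T_m(I)=\int k_I\,dR$. We have

$$|R|\le cw,\qquad dR=\Big(\frac1{p_m}-\frac1p\Big)dH_m+(\rho_m-\rho)\,dt, \tag{3.5}$$

where the first bound uses partial integration and the monotonicity of $1/p$.

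Let $I=[a,b]$. On $[a+2^j,a+2^{j+1}]$, $j\ge0$, both the supremum and the variation of the unimodal function $k_I$ are at most $c\,2^{-j/2}(a+2^j)^{-1/2}$. On the same interval $|R|\le c\sigma(a+2^j)^{1/2}$. Partial integration thus gives
$$\Big|\int_{(a+1,\infty)}k_I\,dR\Big|\le c\sigma.$$

On $(a,a+1]$ we have $k_I\sqrt t\le2(t-a)^{-1/2}$ and $k_I\le2\min\{m^{3/2},(t-a)^{-1}\}$. Hence the second term of $dR$ contributes at most $c(\sigma+\sigma^2\log m)\le c\sigma$. The first term contributes at most
$$c\min\{1,\sigma\sqrt{a+1}\}\int\frac{k_I}p\,dH_m\le c\,|T_m(I)|+c\sigma\sqrt{a+1}\int k_I\,dH.$$
Finally, $V(a)\le c/(a+1)$ by Markov's inequality, so (2.2), (2.3) and (3.4) give
$$\int k_I\,dH\le V(a)+c\int_a^{a+1}\frac{\min(t,1)}{\sqrt{t^2-a^2}}\,dt+\frac2{\sqrt{2a+1}}\le\frac c{\sqrt{a+1}}.$$
This proves the lemma. ∎

## 4. Almost Sure Bounds for the Empirical Abel Transform

We control $T_m$ through the quantities
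$$v(I)=\int\bar k_I^2\,dH,\qquad\Omega_m(I)=\sup_{I'\subset I}\frac{\|I'\|}{\|I\|}\,|T_m(I')|.$$

**Lemma 4.1.** *Let $I=[a,b]$, $0\le\beta<1$, $\gamma=(1-\beta)/2$ and $L\ge1$. Suppose that $F(a+x)-F(a)\le Lx^\beta$ for all $x>0$. Then*

$$G(\sqrt{a^2+s})-G(a)\le\frac{L\,s^{1-\gamma}}{2\Delta\gamma}\quad(s>0),\qquad v(I)\le\frac{cL}{\gamma^2}\,\|I\|^{-\gamma}, \tag{4.1}$$

*where $c$ does not depend on $I$, $\beta$ or $L$. For $\beta=0$ the hypothesis is always satisfied.*

**Proof of Lemma 4.1.** By (1.1), the increment of $G$ is at most
$$\frac s\Delta\int_{(a,\infty)}\frac{dF(r)}{\sqrt{s\vee(r^2-a^2)}}=\frac s{2\Delta}\int_s^\infty\frac{F(\sqrt{a^2+y})-F(a)}{y^{3/2}}\,dy.$$
The numerator is at most $Ly^{\beta/2}$, which gives the first bound. Consequently
$$\int\bar k_I^2\,dG=\int_{\|I\|}^\infty\frac{G(\sqrt{a^2+s})-G(a)}{s^2}\,ds\le\frac{L\,\|I\|^{-\gamma}}{2\Delta\gamma^2}.$$
For $d=1$, (3.4) adds a further term. Substitute $s=t^2-a^2$ and use $\min(1,1/t)\le s^{-\gamma}$ to bound it by
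$$c\int\bar k_I^2\min(t,1)\,dt\le c\int_0^\infty\frac{s^{-\gamma}}{\|I\|\vee s}\,ds\le\frac c\gamma\,\|I\|^{-\gamma}.\qquad∎$$

**Lemma 4.2.** *For each $k\ge1$ let $(I_{k,i})_i$ be a non-random family of intervals, indexed by a subset of $\mathbb Z$. Put $u_{m,i}=\log\log m+\log(2+|i|)$. Then eventually, with $k=\lfloor\log_2m\rfloor$ and for all $i$,*
$$\Omega_m(I_{k,i})\le c\bigg(\sqrt{\frac{v(I_{k,i})\,u_{m,i}}m}+\frac{u_{m,i}}{m\sqrt{\|I_{k,i}\|}}\bigg).$$

**Proof of Lemma 4.2.** Fix $I=[a,b]$, $M\ge1$ and $u\ge1$. For $j\ge0$ divide $I$ into $2^j$ pieces $I'$ with $\|I'\|=2^{-j}\|I\|$. Distinguishing in (2.2) whether or not $t^2-a^2\le2\|I\|$, we obtain
$$2^{-j}k_{I'}\le3\cdot2^{-j/2}\,\bar k_I.$$
Apply (3.1) to each piece with $x=2u+2j$. Outside an event of probability at most $\sum_j2^{j+1}e^{-2u-2j}\le3e^{-2u}$, we have for all pieces and all $m\le M$
$$m\,2^{-j}|T_m(I')|\le c\,2^{-j/2}(1+j)\big(\sqrt{Mv(I)u}+u\|I\|^{-1/2}\big).$$
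Now $\|I'\|T_m(I')$ is the increment of a continuous function over $I'$. Up to its endpoints, every subinterval of $I$ is a union of non-overlapping pieces, at most two for each $j$. Summing over $j$ therefore bounds $m\,\Omega_m(I)$ by $c(\sqrt{Mv(I)u}+u\|I\|^{-1/2})$.

Take $I=I_{k,i}$, $M=2^{k+1}$ and $u=\log k+\log(2+|i|)$, $k\ge2$. The exceptional probabilities are summable over $(k,i)$, and the Borel–Cantelli lemma applies. ∎

The next lemma concerns the cut-off $r_m$. Its first assertion is a crude form of a theorem of Kiefer [13].

**Lemma 4.3.** *Eventually $c_1\varepsilon_m\le G(r_m)\le c_2\varepsilon_m$. Moreover, $r_m\to0$ and $\varepsilon_m/r_m\to0$ a.s. If $F(x)\le Lx^\beta$ for all $x>0$ and some $\beta\in(0,1]$, then eventually*
$$F(2r_m)\le c\,\varepsilon_m^{\beta/(1+\beta)}\qquad\text{and, if }\beta<1,\qquad r_m\ge c_3\,\varepsilon_m^{1/(1+\beta)}.$$

**Proof of Lemma 4.3.** The variables $H(Z_j)$ are uniformly distributed. For $2^k\le m<2^{k+1}$ and large $k$, the rank of $r_m$ lies between $\log k-1$ and $\log k+2$. By Chernoff's bounds, the probabilities
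$$P\big(\mathrm{Bin}(2^{k+1},x2^{-k}\log k)\ge\log k-1\big),\qquad P\big(\mathrm{Bin}(2^{k},x^{-1}2^{-k}\log k)\le\log k+2\big)$$
are $O(k^{-2})$ for a sufficiently small fixed $x>0$. Hence eventually $H(r_m)$ lies between two constant multiples of $\varepsilon_m$. Since $H>0$ on $(0,\infty)$, we get $r_m\to0$, and (3.2) transfers the bounds to $G$.

Finiteness of $V(0)=\int t^{-1}dG(t)$ implies $G(r)=o(r)$ as $r\to0$, so $\varepsilon_m/r_m\to0$. The lower bound on $r_m$ follows from (4.1) with $a=0$. Finally, (1.1) gives $8\Delta G(r)\ge\int_{(0,2r]}s\,dF(s)$, whence
$$F(2r)\le F(h)+8\Delta G(r)/h\qquad\text{for all }h>0.$$
Take $r=r_m$ and $h=\varepsilon_m^{1/(1+\beta)}$. ∎

We can now bound the isotonic estimator near a fixed point, without assuming continuity of $F$.

**Theorem 4.1.** *Fix $\xi\ge0$. Let either $\beta=0$, or else $\xi=0$ and $F(x)\le Lx^\beta$ for all $x>0$ with some $\beta\in(0,1)$. For $r>0$ put $\eta=|r^2-\xi^2|$. Eventually, for all $r$ with $\varepsilon_m^2\le\eta\le\min(1,2r^2)$,*
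$$V\big(\sqrt{r^2+\eta/2}\big)-cB_m\le V_m(r)\le V\big(\sqrt{r^2-\eta/2}\big)+cB_m,$$
*where $B_m=(\varepsilon_m\eta^{(\beta-1)/2})^{1/2}+\varepsilon_m\eta^{-1/2}+\sigma_m$.*

**Proof of Theorem 4.1.** Let $I_i=\{t\ge0:|t^2-\xi^2|\le2^i\}$, $i\in\mathbb Z$, so that $2^i\le\|I_i\|\le2^{i+1}$. Let $I$ be any interval containing $r$ with $\|I\|\ge\eta/2$. Choose $i$ such that $3\|I\|\le2^i<6\|I\|$. Then $I\subset I_i$, $2^i\ge\eta$ and $|T_m(I)|\le12\,\Omega_m(I_i)$.

For each fixed $\gamma>0$ we have
$$u_{m,i}\,2^{-i\gamma}\le c\,\eta^{-\gamma}\log\log m.$$
For $i\le0$ this holds because $|i|\le c\log m$, and for $i>0$ because $\eta\le1$. Lemmas 3.2, 4.1 and 4.2 now give $|E_m(I)|\le cB_m$ for all such $I$.

In (2.4) choose $a=\sqrt{r^2-\eta/2}$ for the upper bound and $b=\sqrt{r^2+\eta/2}$ for the lower bound, and apply (2.3). ∎

## 5. Proofs of the Upper Bounds

By Lemma 3.1, $\varepsilon_{M_n}$ is eventually between two constant multiples of $\psi_n$. It therefore suffices to study $F_m$.

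Apply Theorem 4.1 with $\xi=0$, $\beta=0$ and $r=r_m$. By Lemma 4.3,

$$N_m:=|V_m(r_m)-V(0)|\to0\quad\text{a.s.} \tag{5.1}$$

Next fix $\xi>0$, and put $\omega(x)=F(\xi+x)-F(\xi-x)-F(\xi)+F(\xi-)$, which tends to $0$ as $x\downarrow0$. Apply Theorem 4.1 with $\beta=0$ at $r=\xi\pm x$. For small $x$ we have $\xi x\le\eta\le3\xi x$. The points $\sqrt{r^2\pm\eta/2}$ then lie on the same side of $\xi$ as $r$, within distance $3x$ of $\xi$. Hence there is $x_0>0$ such that eventually, for $\varepsilon_m^2/\xi\le x\le x_0$,

$$|F_m(\xi+x)-F(\xi)|+|F_m(\xi-x)-F(\xi-)|\le c\big(\omega(3x)+\varepsilon_m^{1/2}x^{-1/4}+\sigma_m+N_m\big). \tag{5.2}$$

**Proof of Theorem 2.1.** (i) Take $x=1/m$ in (5.2). By monotonicity, $F_m(\xi)\to F(\xi)$ a.s. at each fixed continuity point $\xi$. A countable dense set of such points yields convergence at all of them. Pólya's theorem gives uniformity when $F$ is continuous.

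(ii) For $k=\lfloor\log_2m\rfloor$ put
$$h=c_0\,\varepsilon_{2^k}^{1/(1+\alpha)}\quad\text{if }\alpha<1,\qquad h=(k2^k)^{-1/2}\quad\text{if }\alpha=1.$$
If $\alpha<1$ and $c_0$ is small, then eventually $h\le r_m$ by Lemma 4.3. If $\alpha=1$, then (2.6) also holds with every smaller exponent and the same $L$. In this case we use Lemma 4.1 with $\beta=1-1/k$, noting that $h^{-1/k}$ is bounded. It gives $G(h)\le ckh^2=o(\varepsilon_m)$, so that again $h\le r_m$ eventually.

Consider the cells $I_i=[ih,(i+1)h]$, $i\ge0$, for which $\|I_i\|=(2i+1)h^2$, and put $\Omega^*=\sup_i\Omega_m(I_i)$. If an interval $I$ contains a whole cell, then the values $\|I_i\|$ of the cells that overlap it sum to at most $5\|I\|$. Hence $|T_m(I)|\le5\Omega^*$.

For $r\in[ih,(i+1)h)$ with $i\ge1$, choose $a=(i-1)h$, respectively $b=(i+2)h$, in (2.4). All the resulting intervals contain a whole cell. By (2.3), (2.6) and Lemma 3.2,

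$$\sup_{r\ge h}|V_m(r)-V(r)|\le c\,(h^\alpha+\Omega^*+\sigma_m). \tag{5.3}$$

If $\alpha<1$, Lemma 4.1 gives $v(I_i)\le ch^{\alpha-1}(2i+1)^{-(1-\alpha)/2}$. The negative powers of $2i+1$ absorb the term $\log(2+i)$ in Lemma 4.2. Therefore
$$\Omega^*\le c\big(\sqrt{\varepsilon_mh^{\alpha-1}}+\varepsilon_m/h\big)\le c\,\varepsilon_m^{\alpha/(1+\alpha)}.$$

If $\alpha=1$, we have $v(I_i)\le ck^2(2i+1)^{-1/(2k)}$ and $\sup_iu_{m,i}(2i+1)^{-1/(2k)}\le ck$. Therefore
$$\Omega^*\le c\big(\sqrt{k^3/m}+\varepsilon_m/h\big)\le c\,m^{-1/2}(\log m)^{3/2}.$$

In both cases $h^\alpha$ and $\sigma_m$ obey the same bound, and so does $F(r_m)$ by Lemma 4.3. Since $h\le r_m$,
$$\sup_{r\ge0}|V_m(r\vee r_m)-V(r)|\le\sup_{r\ge h}|V_m(r)-V(r)|+V(0)F(r_m).$$
This controls both the numerator and the denominator in (2.5), and the assertion follows. ∎

**Proof of Theorem 2.2.** (i) Put $m=M_n$. For large $n$, one of the competing intervals contains $[\xi-\frac1{2n},\xi+\frac1{2n}]$. By (5.2),
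$$\liminf_n\big(\hat F_n(t_n)-\hat F_n(s_n)\big)\ge J.$$
Suppose that $s_n\to\zeta\in S$ along a subsequence. By Theorem 2.1(i), along this subsequence $\liminf\hat F_n(s_n)\ge F(\zeta-)$ and $\limsup\hat F_n(t_n)\le F(\zeta)$. Thus $F$ jumps by at least $J$ at $\zeta$, which forces $\zeta=\xi$. It follows that $\hat F_n(s_n)\to F(\xi-)$ and $\hat F_n(t_n)\to F(\xi)$. The level defining $\hat\xi_n$ therefore converges to $F(\xi)-J/2$.

Now take $x=A\varepsilon_m^2$ in (5.2), with $A\ge1/\xi$ so large that $cA^{-1/4}<J/4$. Eventually the level lies strictly between $\hat F_n(\xi-x)$ and $\hat F_n(\xi+x)$. Hence $|\hat\xi_n-\xi|\le A\varepsilon_m^2$.

(ii) Put $\beta=\min(\alpha,2/3)$. Theorem 4.1 with centre $0$ and $r=r_m$, together with Lemma 4.3, gives
$$N_m\le c\big(F(2r_m)+(\varepsilon_mr_m^{\beta-1})^{1/2}+\varepsilon_m/r_m+\sigma_m\big)\le c\,\varepsilon_m^{\beta/(1+\beta)}\le c\,\varepsilon_m^{\kappa(\alpha)}.$$
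By part (i), the points $\hat\xi_n\pm b_n$ eventually lie on opposite sides of $\xi$, at distances between $b_n/2$ and $2b_n$. Then (5.2) and (2.7) yield
$$|\hat J_n-J|\le c\big(b_n^\alpha+\psi_n^{1/2}b_n^{-1/4}+\psi_n^{\kappa(\alpha)}\big)\le c\,\psi_n^{\kappa(\alpha)}.\qquad∎$$

## 6. Proof of the Lower Bounds

We describe the model by the finite measure $\nu=\mu\,dF$ on $(0,1]$. The centres and squared diameters of the profiles form a Poisson process with intensity measure $dx\,A\nu(z)\,dz$, where
$$A\nu(z)=\frac12\int_{r^2>z}\frac{d\nu(r)}{\sqrt{r^2-z}},\qquad z>0.$$
Every profile hitting $W_n$ has its centre in $Q_n=[-1,n+1]^d$. We allow the estimators to use all profiles centred in $Q_n$. Put
$$\mathsf d^2(\nu,\nu')=\int\big(\sqrt{A\nu}-\sqrt{A\nu'}\big)^2dz.$$
This is at most $\int|A\nu-A\nu'|\,dz$, and also at most $\int(A\nu-A\nu')^2/A\nu\,dz$.

We use standard facts on two Poisson processes with integrable intensities $g_0,g_1$; see [17, Chapter 3]. If $s=\int(\sqrt{g_0}-\sqrt{g_1})^2$, the Hellinger affinity of their laws is $e^{-s/2}$. Hence their total variation distance is at most $\sqrt s$, and every test between them has average error at least $e^{-s}/4$. If $g_1$ vanishes wherever $g_0$ does, the likelihood ratio has second moment $\exp\int(g_1-g_0)^2/g_0$ under $g_0$.

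Consider a family $\nu_\theta$, where $\theta=(\theta_j)_{j\ge j_0}$ and each $\theta_j$ ranges over a finite set containing $0$. Let $\theta|j$ be obtained from $\theta$ by setting all coordinates after the $j$th to $0$. Let $T(\theta)$ be a parameter depending continuously on $\theta$, with values in a metric space.

**Lemma 6.1.** *Suppose that there are integers $n_j\uparrow\infty$ and positive numbers $\zeta_j$, $\pi_j$ and $\eta_j\downarrow0$ with the following properties.*

(a) *If $\theta$ and $\theta'$ first differ at $j$, then $\operatorname{dist}(T(\theta),T(\theta'))\ge2\zeta_j$ and $\mathsf d^2(\nu_\theta,\nu_{\theta'})\le\eta_j$.*

(b) *$\sum_jn_j^d\,\eta_{j+1}<\infty$ and $\sum_j\pi_j=\infty$.*

(c) *Let the coordinates before the $j$th be fixed, and let $\theta_j$ be uniform. Under $\nu_{\theta|j}$, every guess of $\theta_j$ from the profiles centred in $Q_{n_j}$ is wrong with probability at least $\pi_j$.*

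*Then for any estimators $\tilde T_n$ there is a $\theta$ such that, a.s. under $\nu_\theta$, $\operatorname{dist}(\tilde T_{n_j},T(\theta))\ge\zeta_j$ for infinitely many $j$.*

**Proof of Lemma 6.1.** Draw the $\theta_j$ independently and uniformly. Let $P$ be the joint law of $\theta$ and the profile process under $\nu_\theta$.

Consider all $\theta'$ which agree with $\theta$ before $j$ and satisfy $\operatorname{dist}(\tilde T_{n_j},T(\theta'))<\zeta_j$. By (a) they have a common $j$th coordinate, which we call $\tilde\theta_j$. If there is no such $\theta'$, put $\tilde\theta_j=0$. On the event $\mathcal E_j=\{\tilde\theta_j\ne\theta_j\}$, the error of $\tilde T_{n_j}$ is at least $\zeta_j$.

For $k\ge j_0$ define a second law $P_k$, with the same distribution of $\theta$. Under $P_k$, the profiles centred in $Q_{n_k}$ are generated with $\nu_{\theta|k}$. For $j>k$, those centred in $Q_{n_j}\setminus Q_{n_{j-1}}$ are generated with $\nu_{\theta|j}$.

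Let $\mathcal G_j$ be the $\sigma$-field generated by $\theta|j$ and the profiles centred in $Q_{n_j}$. Then $\mathcal E_j\in\mathcal G_j$. For $j>k$, the coordinate $\theta_j$ is independent of $\mathcal G_{j-1}$ under $P_k$. Thus (c) gives $P_k(\mathcal E_j\mid\mathcal G_{j-1})\ge\pi_j$. By Lévy's conditional Borel–Cantelli lemma, $P_k(\mathcal E_j\text{ infinitely often})=1$.

On the other hand, apply the total variation bound given $\theta$ in each bounded window, and let the window grow. By (a) and (b),
$$\|P-P_k\|_{TV}^2\le\sum_{j\ge k}(n_j+2)^d\,\eta_{j+1}\to0\qquad(k\to\infty).$$
Hence $P(\mathcal E_j\text{ infinitely often})=1$, and Fubini's theorem completes the proof. ∎

**Proof of Theorem 2.3.** Throughout, $j_0$ is large and $c_0>0$ is small, depending only on $d$ and $\alpha$. When $\theta$ and $\theta'$ are compared, $j$ is the first index at which they differ.

In Steps 1–3 we take $\theta_j\in\{0,1\}$ and $h_j=2^{-j^2}$, and we verify (a) with $\eta_j=ch_j^b$ for some $b>0$. Let $n_j$ be the largest integer with $(n_j+2)^d\eta_j\le\log j$. Then (c) holds with $\pi_j=1/(4j)$, and (b) holds because $\eta_{j+1}/\eta_j=2^{-b(2j+1)}$. Since $\log\log n_j\sim2\log j$, the ratio $\psi_{n_j}/h_j^b$ is bounded away from $0$ and $\infty$.

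*Step 1: small spheres, $\alpha<1$.* Let $U_j$ be the uniform distribution on $(0,h_j]$, and put
$$\nu_\theta=\nu_0+c_0\sum_j\theta_jh_j^\alpha U_j,\qquad\mu_\theta=1+c_0\sum_j\theta_jh_j^\alpha,$$
where $\nu_0$ is a probability measure. The sum gives mass at most $c_0\sum_jh_j^\alpha\min(1,x/h_j)\le cc_0x^\alpha$ to any interval of length $x$. Moreover,
$$|\mu_\theta-\mu_{\theta'}|\ge\frac{c_0h_j^\alpha}2,\qquad\mathsf d^2(\nu_\theta,\nu_{\theta'})\le\int r\,d|\nu_\theta-\nu_{\theta'}|(r)\le ch_j^{1+\alpha}.$$

If $\nu_0$ is uniform on $(0,1]$, then (2.6) holds with $L=2$, and $1-F_\theta(1/2)=1/(2\mu_\theta)$. Lemma 6.1 with $T(\theta)=F_\theta(1/2)$ proves (i) for $\alpha<1$.

If $\nu_0=\delta_{1/2}$, then (2.7) holds with $L=2$, and $J=1/\mu_\theta$. This proves (iii) for $\alpha\le1/2$, where $\kappa(\alpha)=\alpha/(1+\alpha)$.

*Step 2: the position of a jump.* Let $\nu_\theta=\delta_{\xi_\theta}$, with $\xi_\theta^2=\frac14+\sum_j\theta_jh_j$. Then $|\xi_\theta-\xi_{\theta'}|\ge h_j/4$. Direct integration gives
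$$\int|A\nu_\theta-A\nu_{\theta'}|\,dz\le2\,|\xi_\theta^2-\xi_{\theta'}^2|^{1/2}\le ch_j^{1/2}.$$
Lemma 6.1 proves (ii).

*Step 3: the height of a jump, $\alpha>1/2$.* Let $U_j'$ be the law of a diameter whose square is uniform on $[\frac14-2h_j,\frac14-h_j]$. Put
$$\nu_\theta=\delta_{1/2}+c_0\sum_j\theta_jh_j^\alpha\,(U_j'-\delta_{1/2}).$$
Then $\mu=1$ and $J\ge1/2$. The continuous part gives mass at most $c_0\sum_{h_j\le x}h_j^\alpha$ to $[\frac12-x,\frac12]$, so (2.7) holds with $L=2$. The heights for $\theta$ and $\theta'$ differ by at least $c_0h_j^\alpha/2$.

All the intensities vanish for $z>1/4$. For $y=\frac14-z>0$ we have
$$A\nu_\theta\ge\tfrac14y^{-1/2},\qquad|A(U_j'-\delta_{1/2})|\le c\,y^{-1/2}\min(1,h_j/y).$$
Thus $\int|A(U_j'-\delta_{1/2})|^2\sqrt y\,dz\le ch_j^{1/2}$. By Minkowski's inequality,
$$\mathsf d^2(\nu_\theta,\nu_{\theta'})\le c\Big(\sum_{i\ge j}h_i^{\alpha+1/4}\Big)^2\le ch_j^{(1+4\alpha)/2}.$$
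Lemma 6.1 completes the proof of (iii).

*Step 4: the Lipschitz class.* Write $N=j^2$ and $\Lambda(x)=(1-|x|)_+$, and put
$$n_j=2^{8N},\qquad w_j=c_0\sqrt{N/n_j^d},\qquad\varphi_j(x)=\sum_{i=2N+1}^{3N}\Lambda(2^ix).$$
Divide $[2^{-N},2^{1-N}]$ into $2^N$ equal intervals, with midpoints $x_{j,l}$, $0\le l<2^N$. The function $\varphi_j(\cdot-x_{j,l})$ is supported by the $l$th interval. It has maximum $N$ and Lipschitz constant at most $2^{3N+1}$. For $\theta_j\in\{0,\dots,2^N-1\}$ define
$$F_\theta(r)=r+\sum_jw_j\,\varphi_j(r^2-x_{j,\theta_j}),\quad0\le r\le1,\qquad\nu_\theta=dF_\theta.$$
The summands have disjoint supports, and the density of $F_\theta$ lies in $[\frac12,\frac32]$. Moreover,
$$\sup_r|F_\theta(r)-F_{\theta'}(r)|\ge w_jN\ge cR_{n_j}(1).$$

The $j$th summand adds $\frac12w_j\chi_j(z-x_{j,\theta_j})$ to $A\nu_\theta(z)$, where
$$\chi_j(z)=\sum_{i=2N+1}^{3N}2^{i/2}\chi(2^iz),\qquad\chi(z)=\int_z^\infty\frac{\Lambda'(x)}{\sqrt{x-z}}\,dx.$$
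The function $\chi$ is bounded and vanishes for $z>1$. Partial integration shows that $\chi(z)=O(|z|^{-3/2})$ as $z\to-\infty$, so $\chi$ is integrable. The inner product of the terms with indices $i$ and $i'$ is at most $\|\chi\|_\infty\|\chi\|_12^{-|i-i'|/2}$ in absolute value. Therefore $\int\chi_j^2\le cN$.

Any measure $\nu$ with density at least $1/2$ on $(0,1]$ satisfies $A\nu(z)\ge\frac18\log(1/z)$ for $0<z<1$. The added term vanishes for $z>2^{1-N}$. Hence, for every such $\nu$ and every $l$,

$$\int_0^1\frac{w_j^2\,\chi_j(z-x_{j,l})^2}{A\nu(z)}\,dz\le cw_j^2, \tag{6.1}$$

where $c$ does not depend on $c_0$. Minkowski's inequality now gives (a) with $\eta_j=cw_j^2$, and the first series in (b) converges.

To verify (c), let $P^{0}$ be the law of the data in $Q_{n_j}$ when the $j$th summand is deleted. By (6.1), the likelihood ratio of each of the $2^N$ alternatives with respect to $P^0$ has second moment at most $\exp(cc_0^2N)\le2^{N/2}$. Two applications of the Cauchy–Schwarz inequality show that any guess $\tilde\theta_j$ is correct with probability at most
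$$2^{-N}\sum_l\big(2^{N/2}P^{0}(\tilde\theta_j=l)\big)^{1/2}\le2^{-N/4}\le\tfrac12.$$
So (c) holds with $\pi_j=1/2$. Lemma 6.1, applied to $T(\theta)=F_\theta$ with the supremum distance, proves (i) for $\alpha=1$. ∎

## 7. Concluding Remarks

Continuity of $F$ cannot be omitted from the uniform statement in Theorem 2.1(i). Suppose that an estimator were strongly uniformly consistent at every one-point distribution. Its median would eventually equal the atom exactly, contradicting Theorem 2.3(ii).

The lower bounds hold for unoccluded data, so occlusion does not affect the order of the optimal errors. The uniform rates are dictated by small diameters. For $\alpha<1$, Step 1 uses spheres which the hyperplane hits too rarely. For $\alpha=1$, Step 4 uses the logarithmic growth of $A\nu$ at the origin.

Optimality refers to the classes in Theorem 2.3, and convergence may be faster for a particular $F$. We have not determined the best constants. For $d\ge2$ the estimator reads radii of curvature from the exactly observed boundary, and digitization errors lie outside the model.
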